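# Estimating Hölder functions from noisy modulo samples when cycle slips are unavoidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo sampling is meant for signals whose amplitude far exceeds the range of the sensor. We study $n$ modulo samples on a grid, under Gaussian noise, of a function whose Hölder constant $M$ is too large for correct unwrapping to be possible. For Lipschitz functions with $M=\mu n$ and $0<\mu<1/2$, Itoh's method makes an error of order $n$. We show that the minimax uniform error is $n\exp(-\Theta(\sqrt{\log n}))$. For smoothness $\beta$, the minimax error climbs a staircase as $M$ grows, with one step for each derivative. For example, if $M=n^\beta/(\log n)^s$ with $0<s<\beta$ and $\beta-s\notin\mathbb Z$, it equals $n^{\min\{\beta,\lceil\beta-s\rceil\}+o(1)}$. Half-integer exponents occur between the steps. We find the order of the logarithm of the subpolynomial factor on every step but the first, where a factor of at most $\sqrt{\log\log n}$ remains. The upper bounds come from estimating, without bias, the mean output of an unwrapping procedure run on a more informative experiment. The lower bounds come from moment matching.

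## I. Introduction

In phase unwrapping and in self-reset analog to digital conversion, a signal is recorded only modulo a fixed period. Recovery guarantees are known for bandlimited signals [5], [6], polynomials [7] and smooth functions [1]–[3]. They concern situations where the missing integers can essentially be restored. When the signal varies too fast for the noise level, unwrapping procedures make cycle slips, and each slip corrupts all later values. This accumulation is familiar from phase-locked loops [8], and is identified in [9] as an obstacle to unwrapping in one dimension. We ask how much of it is unavoidable. We know of no earlier result on the minimax error in this regime.

## II. Problem setup

We observe
$$y_i=(f(i/n)+\eta_i)\bmod 1,\qquad i=1,\dots,n,$$
where the $\eta_i\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$ is fixed and known.

**Definition 1.** Let $l\in\mathbb N_0$, $\alpha\in(0,1]$ and $\beta=l+\alpha$. For a $C^l$ function $G$ on an interval, put
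$$[G]=\sup_{s\ne t}\frac{|G^{(l)}(s)-G^{(l)}(t)|}{|s-t|^{\alpha}}.$$
The class $C^{l,\alpha}([0,1],M)$ consists of the functions on $[0,1]$ with $[f]\le M$.

We work with $F(t)=f(t/n)$ on $[0,n]$, so that $[F]\le\mu:=Mn^{-\beta}$. Let $\mathcal Z$ be the set of polynomials of degree at most $l$ that map $\mathbb Z$ into $\mathbb Z$. Adding one of them to $F$ does not change the data (see [7]), so the loss is
$$\operatorname{dist}(\widehat F,F)=\inf_{q\in\mathcal Z}\|\widehat F+q-F\|_\infty .$$
For $l=0$ this is the uniform error up to an integer shift. The *minimax error* $R_n(M)$ is the infimum of those $r$ for which some estimator, possibly randomized, satisfies $\mathbb P(\operatorname{dist}(\widehat F,F)>r)\le1/4$ whenever $[F]\le\mu$.

Throughout, $\mu\le\mu_0$ for a fixed $\mu_0\in[1/4,1/2)$. For $\alpha=1$, the value $1/2$ is already the limit without noise, since the functions $\pm\frac12\binom t{l+1}$ have the same samples.

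The closest earlier work is that of Fanuel and Tyagi [1], which builds on [2]. Their method has three stages.

1. The points $\exp(2\pi\iota y_i)$ are smoothed by a local polynomial estimator.
2. The resulting phases are unwrapped by Itoh's rule [4], which adds up wrapped differences.
3. The unwrapped values are passed to a quasi-interpolant.

For fixed $M$ and bounded lower derivatives, they obtain the classical rate $(\log n/n)^{\beta/(2\beta+1)}$. Their analysis shows that the second stage makes no mistake. When slips do occur, they need not cancel. On the raw samples of $F(t)=\mu t$ with fixed $\mu$, Itoh's rule slips downwards more often than upwards, and its error is of order $n$.

*Our goal.* We let $M$ grow with $n$ and determine $R_n(M)$ when slips cannot be avoided. The relevant scales are
$$T_k=\mu^{-1/(\beta-k)}\quad(0\le k\le l),\qquad T_{l+1}=\infty,$$
so that $1<T_0<\dots<T_l$. A function in the class can pass from $0$ to $\binom tk$ within $O(T_k)$ samples, and its modulo samples vanish before and after. We call this a *slip of order $k$*. The error changes its behavior each time one of the $T_k$ falls below $\log n$. For $\beta=2$, Theorem 3 and Remark 1 give the following.

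| Hölder constant $M$ | Minimax error $R_n(M)$ |
|---|---|
| $M\le cn^2/(\log n)^2$ | $O(1)$ |
| $n^2/(\log n)^s$, $1<s<2$ | $n\exp(-(\log n)^{1/2+s/4+o(1)})$ |
| $n^2/\log n\ll M\ll n^2(\log\log n)^2/\log n$ | $n^{3/2+o(1)}$ |
| $n^2/(\log n)^s$, $0<s<1$ | $n^2\exp(-\Theta((\log n)^{(1+s)/2}\log\log n))$ |
| $\mu n^2$, $0<\mu<1/2$ | $n^2\exp(-\Theta(\sqrt{\log n}))$ |

*Origin of the methods.* Pairing unbiased estimation of polynomials with moment matching is a technique from the estimation of nonsmooth functionals [10], [11]. Rates of the form $\exp(-c\sqrt{\log n})$ are known in Gaussian deconvolution of analytic densities [12]. Unwrapping through higher differences is used in [5], and (III.2) below is the self-correction identity for polynomials [13].

Our approximating polynomials are outcome probabilities of an experiment, as with Bernstein polynomials and in the polynomial method for quantum queries [14]. One experiment is Kitaev's phase test [15]. The other uses the counting statistics of free fermions (see, e.g., [16]). Quotients of Blaschke factors, used in Appendix C, also appear in [17] for a deterministic question about winding numbers.

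*Notations.* We write $\mathbf e(x)=\exp(2\pi\iota x)$, where $\iota^2=-1$. The representative of $x\bmod1$ in $[-1/2,1/2)$ is $\langle x\rangle$, and $\|x\|_{\mathbb T}=|\langle x\rangle|$. We put $\Delta G(t)=G(t+1)-G(t)$ and $\theta=(F(1),\dots,F(n))$. A trigonometric polynomial is a finite combination of the functions $\mathbf e(\mathbf k\cdot\vartheta)$ with integer frequency vectors $\mathbf k$.

Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They depend only on $\beta,\sigma,\mu_0$, and on $\epsilon$ where it appears. We always take $n$ large in terms of these parameters. The concentration inequalities we use are in [18].

## III. Debiased unwrapping via trigonometric polynomials

Fix $j\in\{0,\dots,l\}$, to be thought of as the highest order at which slips are unavoidable. Write
$$T=T_j,\qquad L=\log(eT),\qquad E=\sqrt{T\log n},$$
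and
$$(\lambda,\lambda')=\begin{cases}(1,\sqrt L)&\text{if }j=0,\\(L,L)&\text{if }j\ge1.\end{cases}$$
Differences of order above $j$ will be unwrapped in the ordinary way. At order $j$, we will add up estimates of increments that have large variance and very small bias.

### A. Preliminaries

Draw an independent vector $\eta'$ with the law of $\eta$, and put $y^\pm=(y\pm\eta')\bmod1$. Since $\eta+\eta'$ and $\eta-\eta'$ are independent, $y^+$ and $y^-$ are independent samples of the model with noise variance $2\sigma^2$.

Let $\mathcal U$ multiply the coefficient of frequency $\mathbf k$ in a trigonometric polynomial $P$ by $\exp(4\pi^2\sigma^2\|\mathbf k\|_2^2)$. Then
$$\mathbb E\,(\mathcal UP)(y^\pm)=P(\theta).\tag{III.1}$$

For $k\le l$, the derivative of order $l-k$ of $\Delta^kF$ is an average of translates of $F^{(l)}$. It is therefore $\alpha$-Hölder with constant $\mu$. In particular, $|\Delta^{l+1}F|\le\mu$. Consider the linear forms in $\theta$
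$$\Lambda_{k,t,s}=\sum_{r=1}^{l+1}(-1)^{r+1}\binom{l+1}r\Delta^kF(t+rs).\tag{III.2}$$
Differences of order $l+1$ annihilate polynomials of degree at most $l$. Taylor's theorem thus gives
$$|\Lambda_{k,t,s}-\Delta^kF(t)|\le C(s/T_k)^{\beta-k}.\tag{III.3}$$

Call a family of linear forms *sparse* if each has integer coefficients of $\ell_1$ norm at most $C$, and each coordinate occurs in at most $C$ of the forms. For fixed $k$ and $t$, the family $(\Lambda_{k,t,s})_{s\ge1}$ is sparse. This leads to the following pilot estimates, constructed in Appendix A.

**Lemma 1.** *Let $0<\epsilon\le1/10$ and $0\le k_0\le l$. There is a constant $C_1$ with the following property. If $T_{k_0}\ge C_1\log n$, one can compute numbers $\widetilde F_k(t)$ from $y^-$, with $\widetilde F_{l+1}=0$, such that with probability at least $1-1/n$ some $q\in\mathcal Z$ satisfies*
$$|\widetilde F_k(t)-\Delta^k(F+q)(t)|\le\epsilon\tag{III.4}$$
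*for all $k_0\le k\le l+1$ and all integers $1\le t\le n-C_1\log n$.*

### B. Analysis

We track the quantity $D=F$ if $j=0$. If $j\ge1$, we put $d=l-j+1$ and track
$$D=\sum_{k=1}^{d}(-1)^{k+1}\frac{d!}{k}\,\Delta^{j-1+k}F.\tag{III.5}$$
In both cases, $D$ is a nonzero integer multiple of $\Delta^jF$ plus an integer combination of higher differences. If $j=l$, then $D=\Delta^lF$.

**Definition 2.** A *probe* is a finite family of nonnegative trigonometric polynomials $p_x$ on $\mathbb R^n$, indexed by points $x\in\mathbb R/\mathbb Z$, with $\sum_xp_x=1$. Its *outcome* is a random variable that equals $x$ with probability $p_x(\theta)$.

We cannot sample the outcome, since $\theta$ is unknown. By (III.1), however, we can estimate the mean of any function of it without bias. The next result is proved in Appendix B.

**Proposition 1.** *Let $\epsilon>0$. For all integers $K\ge1$ and $1\le t\le n-CT$, there is a probe $(p_{t,x})_x$ with the following properties. It involves only coordinates in $[t,t+CT]$, and has degree at most $CK$ in each of them. Whenever $[F]\le\mu$, its outcome $X_t$ satisfies*
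$$\mathbb P\big(\|X_t-D(t)\|_{\mathbb T}>\epsilon\big)\le4e^{-cKT\lambda}.$$

The increment $\Delta D(t)$ is a fixed combination of $\Delta^{j+1}F(t),\dots,\Delta^{l+1}F(t)$. If $j<l$, apply Lemma 1 with $k_0=j+1$, and let $\widetilde\omega_t$ be the same combination of the $\widetilde F_k(t)$. Choose the accuracy in that lemma so that the resulting error is at most $1/4$, and let $C_0$ be the corresponding $C_1$. If $j=l$, put $\widetilde\omega_t=0$ and $q=0$.

Take the probes of Proposition 1 with $\epsilon=(1/2-\mu_0)/3$, and define
$$\Phi_t=\sum_{x,x'}\langle x'-x-\widetilde\omega_t\rangle\,p_{t,x}\,p_{t+1,x'},\qquad
\widehat D(t)=\sum_{s=1}^{t-1}\big(\widetilde\omega_s+(\mathcal U\Phi_s)(y^+)\big).\tag{III.6}$$
Thus $\widetilde\omega_t+\Phi_t(\theta)$ is the mean step of Itoh's rule, centered at $\widetilde\omega_t$ and applied to independent outcomes. When $T\le\log n$, these objects are defined for $t\le n-h$, where $h=\lceil C\log n\rceil$.

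**Theorem 1.** *Suppose that $T\le\log n$ and $T_{j+1}\ge C_0\log n$, and let $K\ge1$ be an integer. With probability at least $1-2/n$, the pilot estimates satisfy (III.4) and, after $F$ is replaced by $F+q$,*
$$\max_{1\le t\le n-h}|\widehat D(t)-D(t)+D(1)|\le r_n(K):=Cne^{-cKT\lambda}+e^{CK^2T}\sqrt{n\log n}.$$

*Proof.* Condition on a value of $y^-$ for which (III.4) holds. Replacing $F$ by $F+q$ changes neither $[F]$ nor the law of $y^+$. After this replacement, $|\Delta D(t)-\widetilde\omega_t|\le\mu_0$.

We first bound the bias. Let the $X_t$ be independent outcomes, and put $\xi_t=\langle X_t-D(t)\rangle$. If $|\xi_t|,|\xi_{t+1}|\le\epsilon$, then $\mu_0+2\epsilon<1/2$ gives
$$\langle X_{t+1}-X_t-\widetilde\omega_t\rangle=\Delta D(t)-\widetilde\omega_t+\xi_{t+1}-\xi_t.$$
The two sides never differ by more than $2$. Taking expectations,
$$\widetilde\omega_t+\Phi_t(\theta)=\Delta D(t)+\mathbb E\xi_{t+1}-\mathbb E\xi_t+O(e^{-cKT\lambda}).$$
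The terms $\mathbb E\xi_t$ telescope. By (III.1), the bias of $\widehat D(t)$ is at most $1+Cne^{-cKT\lambda}$.

Next, $|\Phi_t|\le1/2$ everywhere, so its coefficients have modulus at most $1/2$. It has at most $(CK)^{CT}$ frequencies, and each satisfies $\|\mathbf k\|_2^2\le CK^2T$. Hence $|\mathcal U\Phi_t|\le e^{CK^2T}$.

Terms of (III.6) whose indices differ by more than $CT$ are independent. Split the sum into $O(T)$ residue classes and apply Hoeffding's inequality to each. A union bound over the classes and over $t$ bounds all the fluctuations by $e^{CK^2T}\sqrt{n\log n}$, with probability at least $1-1/n$. ∎

## IV. Minimax error for recovering $f$

It remains to pass from $D$ to $F$. The full procedure is as follows.

> **Algorithm 1: Recovery by debiased unwrapping**
>
> **Input:** the samples $y$, the parameters $\beta,M,\sigma$, and integers $j,K$.
>
> 1. Form $y^\pm$. From $y^-$, compute the $\widetilde F_k$ for $k>j$, and the $\widetilde\omega_t$.
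> 2. Compute $\widehat D$ by (III.6).
> 3. If $j\ge1$, use (III.5) and the $\widetilde F_k$ to solve for an estimate of $\Delta^jF(t)-\Delta^jF(1)$. Sum it $j$ times with zero initial values to obtain $\widetilde F$. If $j=0$, put $\widetilde F=\widehat D$.
>
> **Output:** $\widehat F(x)$, the value at $x$ of the polynomial of degree at most $l$ that interpolates $\widetilde F$ at the $l+1$ multiples of $h$ in $[1,n-h]$ nearest to $x$.

**Theorem 2.** *Under the assumptions of Theorem 1, $\operatorname{dist}(\widehat F,F)\lesssim n^jr_n(K)$ with probability at least $1-2/n$.*

*Proof.* Work on the event of Theorem 1, with $F$ replaced by $F+q$. The estimate in step 3 has error $O(r_n(K))$. Hence $\widetilde F(t)$ is within $O(n^jr_n(K))$ of
$$F(t)-\sum_{k=0}^j\Delta^kF(1)\binom{t-1}k .$$
Rounding the numbers $\Delta^kF(1)$ to integers changes the sum by $O(n^j)$ and places it in $\mathcal Z$. The final interpolation has bounded norm and reproduces polynomials of degree at most $l$. By Taylor's theorem, it adds an error $O(\mu h^\beta)=O((\log n)^\beta)$, which is absorbed. ∎

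The converse is proved in Appendix C.

**Proposition 2.** *If $T\le c_0\log n$ for a small enough constant $c_0$, then*
$$R_n(M)\gtrsim\min\big\{M,\ n^{j+1}e^{-CE\lambda'}+n^{j+1/2}e^{-CT}\big\}.$$

*Main result.* Choosing $K$ in Theorem 2 gives the following.

**Theorem 3.** *There are constants $c_0,C_0>0$ with the following property. Let $M\le\mu_0n^\beta$ and $j\in\{0,\dots,l\}$ satisfy $T=T_j\le c_0\log n$ and $T_{j+1}\ge C_0\log n$. Recall that $E=\sqrt{T\log n}$ and $L=\log(eT)$.*

*(a) If $j=0$, then*
$$\min\{M,ne^{-CE\sqrt L}\}\lesssim R_n(M)\lesssim\min\{M,ne^{-cE}\}.$$

*(b) If $j\ge1$ and $T\le\log n/(\log\log n)^2$, then*
$$\min\{M,n^{j+1}e^{-CEL}\}\lesssim R_n(M)\lesssim\min\{M,n^{j+1}e^{-cEL}\}.$$

*(c) If $j\ge1$ and $\log n/(\log\log n)^2\ll T\ll\log n$ as $n\to\infty$, then*
$$R_n(M)=\min\{M,n^{j+1/2}\}\,n^{o(1)}.$$

*Proof.* The lower bounds follow from Proposition 2.

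The estimator $\widehat F=0$ has error $O(M)$. Indeed, $F$ is within $M$ of its Taylor polynomial, that polynomial is within $O(n^l)$ of $\mathcal Z$, and $M=n^\beta T^{j-\beta}\ge n^l$.

For (a) and (b), take $K=\lfloor c'\sqrt{\log n/T}\rfloor$, with $c'$ so small that the second term of $r_n(K)$ is at most $n^{3/4}$. If $c_0\le c'^2$, then $K\ge1$ and $KT\asymp E$. In both cases $E\lambda\le\log n$, so $r_n(K)\lesssim ne^{-cE\lambda}$ for a small enough $c$.

For (c), take $K=\lceil C'\log n/(TL)\rceil$, with $C'$ so large that the first term of $r_n(K)$ is bounded. Here $L\sim\log\log n$, so
$$K^2T\lesssim T+\frac{(\log n)^2}{TL^2}=o(\log n).$$
Hence $r_n(K)=n^{1/2+o(1)}$. ∎

Substituting particular values of $M$ gives the statements of the abstract.

**Corollary 1.** *(i) If $\beta$ is an integer and $M=\mu n^\beta$ with fixed $0<\mu<1/2$, then*
$$R_n(M)=M\exp\big(-\Theta(\sqrt{\log n})\big).$$

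*(ii) Let $M=n^\beta/(\log n)^s$ with $0<s<\beta$ and $\beta-s\notin\mathbb Z$, and put $j=\lfloor\beta-s\rfloor$. Then*
$$R_n(M)\asymp\min\Big\{M,\ n^{j+1}\exp\Big(-(\log n)^{\frac12+\frac{s}{2(\beta-j)}+o(1)}\Big)\Big\}.$$

For integer $\beta$, the relative error $R_n(M)/M$ therefore tends to zero for every fixed $\mu$ below the noiseless limit, at any fixed noise level. For noninteger $\beta$, it is bounded away from zero already at $M=n^\beta/(\log n)^s$ with $0<s<\alpha$.

**Remark 1.** If $T_0\ge C\log n$ with $C$ large, then Lemma 1 with $k_0=0$, followed by the interpolation in Algorithm 1, gives $R_n(M)=O(1)$.

**Remark 2.** Theorem 3 also holds for the error up to an integer shift, on the subclass where $f^{(k)}(0)=0$ for $1\le k\le l$. The functions in Appendix C belong to this subclass. On it, $\Delta^kF(1)=O(\mu)$ for $k\ge1$. Hence $q=0$ in Appendix A, and the terms with $k\ge1$ in the proof of Theorem 2 are $O(n^j)$.

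**Remark 3.** The exponents in (a) match in order when $T_0$ is bounded. Otherwise they differ by the factor $\sqrt L\le\sqrt{\log\log n}$, and we have not closed this gap. The lower bound does show that the factor $L$ gained in (b) is not available at $j=0$. We do not determine the constants in the exponents, or the error within the constant-factor windows between regimes. The results are asymptotic, and the estimator uses the exact law of the noise.

## References

[1] M. Fanuel and H. Tyagi, "Recovering Hölder smooth functions from noisy modulo samples," arXiv:2112.01610.

[2] M. Fanuel and H. Tyagi, "Denoising modulo samples: k-NN regression and tightness of SDP relaxation," arXiv:2009.04850.

[3] M. Cucuringu and H. Tyagi, "Provably robust estimation of modulo 1 samples of a smooth function with applications to phase unwrapping," *J. Mach. Learn. Res.*, vol. 21, 2020.

[4] K. Itoh, "Analysis of the phase unwrapping algorithm," *Appl. Opt.*, vol. 21, 1982.

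[5] A. Bhandari, F. Krahmer and R. Raskar, "On unlimited sampling and reconstruction," arXiv:1905.03901.

[6] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425.

[7] R. G. McKilliam, B. G. Quinn, I. V. L. Clarkson, B. Moran and B. N. Vellambi, "Polynomial phase estimation by phase unwrapping," arXiv:1211.0374.

[8] A. J. Viterbi, "Phase-locked loop dynamics in the presence of noise by Fokker–Planck techniques," *Proc. IEEE*, vol. 51, 1963.

[9] W. Detmold, G. Kanwar and M. L. Wagman, "Unwrapping phase fluctuations in one dimension," arXiv:1811.03944.

[10] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[11] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

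[12] C. Butucea and A. B. Tsybakov, "Sharp optimality in density deconvolution with dominating bias. I," *Theory Probab. Appl.*, vol. 52, 2008.

[13] P. Gemmell, R. Lipton, R. Rubinfeld, M. Sudan and A. Wigderson, "Self-testing/correcting for polynomials and for approximate functions," *STOC*, 1991.

[14] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, "Quantum lower bounds by polynomials," *J. ACM*, vol. 48, 2001.

[15] A. Yu. Kitaev, "Quantum measurements and the Abelian stabilizer problem," arXiv:quant-ph/9511026.

[16] A. G. Abanov, D. A. Ivanov and Y. Qian, "Quantum fluctuations of one-dimensional free fermions and Fisher–Hartwig formula for Toeplitz determinants," arXiv:1108.1355.

[17] M. Cieszyński, "Nonexistence of universal Fourier summation formulas for the degree below the Hölder threshold $\alpha=1/3$," arXiv:2607.23598.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

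## Appendix A. Proof of Lemma 1

Let $W=\lceil C\log n\rceil$. For $k_0\le k\le l$, put
$$u_k(t)=\frac1W\sum_{s=1}^W\big(\mathcal U\,\mathbf e(\Lambda_{k,t,s})\big)(y^-).$$
By sparsity, $u_k(t)$ depends on $O(W)$ observations, and changing one of them changes it by $O(1/W)$. The bounded differences inequality gives
$$\mathbb P(|u_k(t)-\mathbb Eu_k(t)|>\epsilon)\le4e^{-cW}.$$
Choose the constant in $W$ so that this is at most $n^{-3}$. By (III.1) and (III.3), we have $|\mathbb Eu_k(t)-\mathbf e(\Delta^kF(t))|\le\epsilon$ if $C_1$ is large enough.

Put $z_k(t)=\arg u_k(t)/(2\pi)$. With probability at least $1-1/n$, it follows that $\|z_k(t)-\Delta^kF(t)\|_{\mathbb T}\le\epsilon$ for all $k$ and $t$. Assume this event.

Define $\widetilde F_k$ for $k=l,l-1,\dots,k_0$ in turn. Put $\widetilde F_k(1)=\langle z_k(1)\rangle$, and let $\widetilde F_k(t+1)$ be the representative of $z_k(t+1)\bmod1$ nearest to $\widetilde F_k(t)+\widetilde F_{k+1}(t)$.

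For $q(t)=\sum_{k=k_0}^lq_k\binom{t-1}k$, we have $\Delta^kq(1)=q_k$. We can therefore choose integers $q_k$ so that (III.4) holds at $t=1$. It also holds for $k=l+1$, since $\mu\le\epsilon$ for large $n$.

Suppose it holds at $(k,t)$ and $(k+1,t)$. Then $\widetilde F_k(t)+\widetilde F_{k+1}(t)$ is within $2\epsilon$ of $\Delta^k(F+q)(t+1)$. Some representative of $z_k(t+1)$ is within $\epsilon$ of the latter value. Since $3\epsilon<1/2$, this representative is the one selected. Induction completes the proof. ∎

## Appendix B. Proof of Proposition 1

### Preliminary results

The factor $L$ comes from a way of measuring a slope whose variance is of smaller order than the number of samples used.

**Lemma 2.** *Let $w$ be even. For $v=(v_0,\dots,v_{w-1})\in\mathbb R^w$, there is a sum $S(v)$ of $w$ independent Bernoulli variables with the following properties.*

1. *Each $\mathbb P(S(v)=k)$ is a trigonometric polynomial of degree at most one in each $v_s$.*
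2. *If $|v_{s+1}-v_s-\omega|\le\gamma$ for $0\le s\le w-2$, then*
$$\big|\mathbb ES(v)-w(\tfrac12-\|\omega\|_{\mathbb T})\big|+\operatorname{Var}S(v)\le Cw(\gamma+w^{-1/2})^{1/2}.$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb C^w$ onto the span of the characters $s\mapsto\mathbf e(as/w)$ with $0\le a<w/2$. Put
$$H=\operatorname{diag}(\mathbf e(v_s)),\qquad Q=H\Pi H^*,\qquad Y=\Pi Q\Pi.$$
The eigenvalues of $Y$ lie in $[0,1]$, and we take them as the Bernoulli parameters. Then
$$\mathbb Ez^{S(v)}=\det(I+(z-1)Y),\qquad\mathbb ES(v)=\operatorname{tr}Y,\qquad\operatorname{Var}S(v)=\operatorname{tr}(Y-Y^2).$$

Regard the diagonal entries of $H$ and $H^*$ as separate variables. As a function of any one of them, $Y$ is affine with a coefficient of rank at most one. The determinant is therefore affine in each variable, which proves the first claim.

For the second, choose an integer $a_0$ with $|\omega-a_0/w|\le1/(2w)$. Let $Q_0$ and $Y_0$ be the matrices associated with $v_s=a_0s/w$. Then $Q_0$ projects onto the band of characters shifted cyclically by $a_0$. Hence $Y_0$ is a projection of rank $w(1/2-\|a_0/w\|_{\mathbb T})$.

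Put $u_s=\mathbf e(v_s-a_0s/w)$ and $U=\operatorname{diag}(u_s)$, so that $Q=UQ_0U^*$. Let $\widehat u(k)$, for $-w/2<k\le w/2$, be the discrete Fourier coefficients, normalized so that $\sum_k|\widehat u(k)|^2=1$. In the basis of characters, $U$ has entries $\widehat u(a-b)$. There are $2|k|$ pairs $(a,b)$ with $a-b\equiv k$ and exactly one member in the band. Therefore
$$\|Q-Q_0\|_{\rm HS}^2=\|UQ_0-Q_0U\|_{\rm HS}^2=2\sum_k|k|\,|\widehat u(k)|^2 .$$
Set $u_w=u_0$. By Cauchy–Schwarz, Parseval's identity and $|\mathbf e(k/w)-1|\ge4|k|/w$, the last expression is at most
$$\frac w2\Big(\frac1w\sum_{s=0}^{w-1}|u_{s+1}-u_s|^2\Big)^{1/2}\le Cw(\gamma+w^{-1/2}).$$
Here the last difference was bounded by $2$, and the others by $2\pi\gamma+\pi/w$.

The trace norm thus satisfies
$$\|Y-Y_0\|_1\le\sqrt w\,\|Q-Q_0\|_{\rm HS}\le Cw(\gamma+w^{-1/2})^{1/2}.$$
The claim follows, since $Y_0^2=Y_0$ and $|\operatorname{tr}(Y^2-Y_0^2)|\le2\|Y-Y_0\|_1$. ∎

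### Main part of the proof

Let $\Gamma(x)$ be either $\cos^2(\pi x)$ or $1/2-\|x\|_{\mathbb T}$. In both cases, the curve $x\mapsto(\Gamma(x),\Gamma(x-1/4))$ is continuous and injective on $\mathbb R/\mathbb Z$. By compactness, there is $\epsilon'\in(0,1)$ with the following property. If a pair is within $3\epsilon'$ of the point with parameter $x$ in each coordinate, then any nearest point of the curve has parameter within $\epsilon$ of $x$.

We construct a random pair that is usually this close to the point with parameter $D(t)$. The outcome $X_t$ is the parameter of a nearest point, with ties broken by a fixed rule. Let $c_1$ be a small constant, and then let $T_*$ be a large one.

*Case 1: $j=0$ or $T\le T_*$.* If $T\le T_*$, take $W=1$ and the single form $\Lambda_1=D(t)$. Otherwise take $W=\lfloor c_1T\rfloor$ and $\Lambda_s=\Lambda_{0,t,s}$ for $1\le s\le W$. By (III.3), $|\Lambda_s-D(t)|\le\epsilon'/\pi$.

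For each $s$, toss $K$ coins with success probability $\cos^2(\pi\Lambda_s)$, and record the overall fraction of successes. Repeat with $\Lambda_s-1/4$. The probabilities of the resulting pairs are trigonometric polynomials of degree at most $2K$ in each $\Lambda_s$. By sparsity, they have degree at most $CK$ in each coordinate. Hoeffding's inequality bounds the failure probability by $4e^{-cKW}$, and $W\asymp T\lambda$ in this case.

*Case 2: $j\ge1$ and $T>T_*$.* Let $w$ be the largest even integer with $W:=w^2\le c_1T$. Define integers $b_0,\dots,b_d$ by the identity
$$\sum_{r=0}^db_rG(r)=\sum_{k=1}^d(-1)^{k+1}\frac{d!}k\Delta^kG(0).$$
By Newton's interpolation formula, this equals $d!\,G'(0)$ when $G$ is a polynomial of degree at most $d$. In particular, $\sum_rb_r=0$. Consider the sparse family
$$v_s=\sum_{r=1}^db_r\,\Delta^{j-1}F(t+rs),\qquad0\le s<W,$$
and its increments $\omega_s=v_{s+1}-v_s$. By (III.5), $\omega_0=D(t)$.

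Write $\Delta^{j-1}F(t+u)=P(u)+V(u)$, where $P$ is the Taylor polynomial of degree $d$ at $u=0$. For $0\le u,u'\le dW$,
$$|V'(u)-V'(u')|\le C\mu W^{d-1}|u-u'|^\alpha .$$
For $d=1$ this is the Hölder condition. For $d\ge2$ it follows from $|V''|\le C\mu W^{d-2+\alpha}$. The contribution of $P$ to $v_s$ is affine in $s$. Since $d-1+\alpha=\beta-j$, we obtain
$$|\omega_s-\omega_{s'}|\le C\Big(\frac WT\Big)^{\beta-j}\Big(\frac{|s-s'|}W\Big)^\alpha\le\epsilon'\Big(\frac{|s-s'|}W\Big)^\alpha .$$

Cut $(v_s)$ into $w$ runs of length $w$. Lemma 2 applies to each run with $\gamma=W^{-\alpha/2}$ and a slope $\omega$ within $\epsilon'$ of $D(t)$. Take $K$ independent copies of the count for each run, and let $S$ be the total. It is a sum of $KW$ independent Bernoulli variables. For $T_*$ large,
$$\Big|\frac{\mathbb ES}{KW}-\big(\tfrac12-\|D(t)\|_{\mathbb T}\big)\Big|\le2\epsilon',\qquad\operatorname{Var}S\le CKW^{1-\alpha/8}.$$
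Bennett's inequality gives
$$\mathbb P(|S-\mathbb ES|\ge x)\le2(e\operatorname{Var}S/x)^x.$$
For $x=\epsilon'KW$ and $T_*$ large, this is at most $2e^{-cKW\log W}$.

Use $S/(KW)$ as the first coordinate of the pair. Obtain the second independently in the same way from $v_s-s/4$. The degree bound follows from Lemma 2 and sparsity, as in Case 1. Finally, $W\log W\asymp TL$. ∎

## Appendix C. Proof of Proposition 2

### Preliminary results

We start with an inequality of Remez type.

**Lemma 3.** *Let $0<a\le1/4$, and let $P$ be a trigonometric polynomial in $s$ variables whose frequencies satisfy $\|\mathbf k\|_1\le N$. Then*
$$\sup_{\mathbb R^s}|P|\le8^{N+s}(e/a)^{2N}\sup_{[-a,a]^s}|P|.$$

*Proof.* First let $u$ be a trigonometric polynomial in one variable, of degree at most $k\ge1$ and with mean square one on $[-a,a]$. Then $|u|\le2$ on a closed subset of $[-a,a]$ of length at least $3a/2$. This subset contains points $x_0<\dots<x_{2k}$ with gaps at least $a/(2k)$, so that $|\mathbf e(x_i)-\mathbf e(x_{i'})|\ge2a|i-i'|/k$. Lagrange interpolation in the variable $\mathbf e(x)$ gives
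$$\|u\|_\infty\le2\sum_{i=0}^{2k}\frac{(k/a)^{2k}}{i!\,(2k-i)!}\le2(e/a)^{2k}.$$

Now orthonormalize $1,\mathbf e(x),\mathbf e(-x),\mathbf e(2x),\dots$ for the uniform law on $[-a,a]$. This gives $u_0,u_1,u_{-1},u_2,\dots$ with $\|u_k\|_\infty\le2(e/a)^{2|k|}$. The polynomial $P$ is a combination of the products $\prod_iu_{k_i}(x_i)$ with $\|\mathbf k\|_1\le N$. There are at most $4^{N+s}$ such products. By orthonormality, each coefficient has modulus at most $\sup_{[-a,a]^s}|P|$. Summing gives the result. ∎

Let $m=\lceil AT\rceil$, where $A\ge1$ is a constant fixed below, and let $a=m^{j-\beta}/4$. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Our slip is
$$\psi(t)=\chi(t/m)\binom tj .$$

We will hide it among functions that return to zero. Put $u(t)=\frac12\mathbf e(\chi(t/m))$ and $B_u(\zeta)=(\zeta-u)/(1-\bar u\zeta)$. For $|\zeta|=1$, define
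$$g_\zeta(t)=\frac1\pi\Big(\operatorname{Arg}\big(1-u(t)\bar\zeta\big)-\operatorname{Arg}\big(1-\bar\zeta/2\big)\Big).$$
This function is smooth, vanishes outside $[0,m]$, and satisfies $|g_\zeta^{(k)}|\le Cm^{-k}$ for $k\le l+1$. The quotient $h_t=B_{u(t)}/B_{1/2}$ satisfies
$$h_t(\zeta)=\mathbf e(g_\zeta(t))\quad\text{for }|\zeta|=1,\qquad h_t(0)=\mathbf e(\chi(t/m)).\tag{C.1}$$

Fix a smooth $\varphi$ supported in $[-1/2,1/2]$ with $\varphi(0)=1$. Let $\mathcal G$ be the compact family
$$g=g_\zeta+\sum_{i=1}^mx_i\varphi(\cdot-i),\qquad|\zeta|=1,\quad x\in[-a,a]^m .$$
For a function $P$ on $\mathbb R^m$, write $P(g)=P(g(1),\dots,g(m))$.

**Lemma 4.** *Let $\rho\ge\sqrt m$ and $N=\rho\sqrt m$. Every trigonometric polynomial $P$ on $\mathbb R^m$ whose frequencies satisfy $\|\mathbf k\|_2\le\rho$ obeys*
$$|P(\psi)|\le e^{CN\lambda'}\sup_{g\in\mathcal G}|P(g)|.$$

*Proof.* Assume that $|P|\le1$ on $\mathcal G$. We have $\|\mathbf k\|_1\le N$, $m\le N$ and $\log(e/a)\le CL$. For $j\ge1$, the claim follows from Lemma 3 applied to $x\mapsto P(g_\zeta+x)$, for any one $\zeta$.

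Let $j=0$, and put $K'=\lceil\rho\sqrt{L/m}\rceil$. Define the *pattern* of a frequency $\mathbf k$ as $\tau=(J,\mathbf k_J)$, where $J=\{i:|k_i|>K'\}$. For frequencies in the ball, $|J|\le m/L$, and there are at most $4^{N+m}$ patterns. Restricting a pattern to a subset of $J$ gives another such pattern.

Let $P_\tau$ be the sum of the terms of $P$ with pattern $\tau$. Let $P_\tau^+$ be the sum of the terms whose frequency agrees with $\mathbf k_J$ on $J$. By inclusion–exclusion,
$$P_\tau=\sum_{\tau'\text{ extends }\tau}(-1)^{|J'\setminus J|}P^+_{\tau'},\tag{C.2}$$
where $J'$ is the index set of $\tau'$.

Fix $|\zeta|=1$. The polynomial $x\mapsto P(g_\zeta+x)$ on $\mathbb R^J$ is bounded by one on $[-a,a]^J$. Its frequencies have $\ell_1$ norm at most $\rho\sqrt{|J|}\le N/\sqrt L$. By Lemma 3, it is bounded everywhere by $e^{CN\sqrt L}$. Its coefficient at $\mathbf k_J$ is $P^+_\tau(g_\zeta)$. Hence (C.2) gives
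$$|P_\tau(g_\zeta)|\le e^{CN\sqrt L}.$$

Now $P_\tau(\vartheta)$ is the product of $\mathbf e(\mathbf k_J\cdot\vartheta_J)$ and a Laurent polynomial $Q$ in the variables $\mathbf e(\vartheta_i)$, $i\notin J$. The exponents of $Q$ lie in $[-K',K']$. The function
$$\zeta\mapsto Q\big((h_i(\zeta))_{i\notin J}\big)\prod_{i\notin J}\big(B_{u(i)}(\zeta)B_{1/2}(\zeta)\big)^{K'}$$
is therefore holomorphic near the closed unit disc. Each Blaschke factor has modulus $1$ on the circle and $1/2$ at the origin. The maximum principle and (C.1) give
$$|P_\tau(\psi)|\le4^{K'm}\max_{|\zeta|=1}|P_\tau(g_\zeta)|.$$
Since $K'm\le2N\sqrt L$, summing over the patterns proves the lemma. ∎

### Main part of the proof

*Moment matching.* Apply the Hahn–Banach and Riesz theorems to the functional $P\mapsto P(\psi)$ on the real polynomials of Lemma 4. We obtain a real signed measure $\nu$ on $\mathcal G$, of total variation at most $V=e^{CN\lambda'}$, such that
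$$\int\mathbf e(\mathbf k\cdot g)\,d\nu(g)=\mathbf e(\mathbf k\cdot\psi)\qquad\text{for }\|\mathbf k\|_2\le\rho.\tag{C.3}$$
In particular, $\nu$ has total mass one. We also allow the choice $\rho=0$ and $V=1$, with $\nu$ the point mass at the zero function. It satisfies (C.3) as well.

Let $\phi_g$ be the density of $m$ noisy modulo samples of $g$, taken at $1,\dots,m$. Its Fourier coefficients are $\mathbf e(-\mathbf k\cdot g)\exp(-2\pi^2\sigma^2\|\mathbf k\|_2^2)$, and $\phi_g\ge c^m$. By (C.3) and Parseval's identity,
$$\Big\|\phi_\psi-\int\phi_g\,d\nu\Big\|_2^2\le4V^2\sum_{\|\mathbf k\|_2>\rho}e^{-4\pi^2\sigma^2\|\mathbf k\|_2^2}\le V^2C^me^{-2\pi^2\sigma^2\rho^2}.$$

Write $\nu=\nu^+-\nu^-$, and let $0<\delta\le1/V$. Define two probability measures on functions.

- $\nu_0$ consists of $\delta\nu^+$, with the remaining mass on the zero function.
- $\nu_1$ consists of $\delta\nu^-$ and a mass $\delta$ on $\psi$, with the remaining mass on the zero function.

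The two remaining masses are equal. The two mixtures of the $\phi_g$ therefore differ by $\delta(\phi_\psi-\int\phi_g\,d\nu)$, and their chi-square divergence is at most
$$\delta^2V^2C^me^{-2\pi^2\sigma^2\rho^2}.$$
Since $m\lesssim\log n$, this is at most $1/(100n)$ in each of two cases:

- $\rho^2=C'\log n$ with $C'$ large, and $\delta\le1/V$. Here $N\asymp E$, so $1/V\ge e^{-CE\lambda'}$.
- $\rho=0$, and $\delta\le n^{-1/2}e^{-CT}$.

Use the case that permits the larger $\delta$, and call its upper limit $\delta_*$. If $c_0$ is small, then $\delta_*\ge n^{-3/4}$. Put
$$B=\lfloor n/(4m)\rfloor,\qquad\delta=\min\{\delta_*,B^{\beta-j-1}\}.$$
Then $\delta B\to\infty$.

*The two priors.* Let $t_b=\lceil n/2\rceil+(b-1)m$ for $1\le b\le B$. Under hypothesis $H_i$, for $i=0,1$, draw $G_1,\dots,G_B$ independently from $\nu_i$ and put
$$F(t)=\sum_{b=1}^BG_b(t-t_b).$$
Each $G_b$ takes integer values at all integers outside $\{1,\dots,m\}$. The blocks of samples $t_b+1,\dots,t_b+m$ are therefore independent, and the remaining samples are pure noise. The chi-square divergence between the two laws of $y$ is at most $(1+1/(100n))^B-1$. Their total variation distance is thus below $1/10$.

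*Membership in the class.* We show that $[F]\le Cm^{j-\beta}$ with probability $1-o(1)$, where $C$ does not depend on $A$. Fixing $A$ large then gives $[F]\le\mu$. We use
$$[G]\le2\|G^{(l)}\|_\infty^{1-\alpha}\|G^{(l+1)}\|_\infty^\alpha .$$
The translated functions $g_\zeta$ have nonoverlapping supports, so their sum has seminorm $O(m^{-\beta})$. In the same way, the sum of the bumps has seminorm $O(a)$.

For the slips, $\psi^{(l+1)}$ is supported in $[0,m]$ and is $O(m^{j-l-1})$. If $j<l$, then $\psi^{(l)}$ is also supported there and is $O(m^{j-l})$. This proves the claim unless $j=l$ and $\alpha<1$.

In that remaining case, the sum of the slips has a derivative of order $l+1$ that is $O(1/m)$ on the blocks containing a slip, and zero elsewhere. It therefore suffices that every run of $r$ consecutive blocks contains at most $C_2r^\alpha$ slips, where $C_2=6/(1-\alpha)$. Since $\delta\le B^{\alpha-1}$, a given run violates this with probability at most
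$$\Big(\frac{er\delta}{C_2r^\alpha}\Big)^{C_2r^\alpha}\le\Big(\frac12\Big(\frac rB\Big)^{1-\alpha}\Big)^{C_2r^\alpha}.$$
This is at most $B^{-3}$ when $r\le\sqrt B$, and at most $2^{-B^{\alpha/2}}$ otherwise. A union bound over the at most $B^2$ runs proves the claim.

*Separation.* Let $\mathcal L(G)$ be $G(n)$ minus the value at $n$ of the polynomial of degree at most $l$ that interpolates $G$ at the points $in/(2l+2)$, $0\le i\le l$. This functional has bounded norm and vanishes on $\mathcal Z$. Hence
$$|\mathcal L(\widehat F)-\mathcal L(F)|\le C\operatorname{dist}(\widehat F,F).$$
Under both priors, $F$ vanishes on $[0,n/2]$, so $\mathcal L(F)=F(n)$. Under $H_0$ this value is zero. Under $H_1$, each slip contributes $\binom{n-t_b}j\gtrsim n^j$, and there are at least $\delta B/2$ slips with probability $1-o(1)$.

Suppose that $R_n(M)<c\,\delta Bn^j$ for a small enough $c$. Thresholding $\mathcal L(\widehat F)$ would then give a test whose two error probabilities add up to at most $1/2+o(1)$. The total variation bound forces this sum to be at least $9/10$, a contradiction. Consequently,
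$$R_n(M)\gtrsim\delta Bn^j\asymp\min\Big\{\frac{n^{j+1}\delta_*}T,\ n^j\Big(\frac nT\Big)^{\beta-j}\Big\}.$$
The second term equals $M$. In the first, $\delta_*\ge\max\{e^{-CE\lambda'},n^{-1/2}e^{-CT}\}$, and the factor $1/T$ is absorbed by enlarging $C$. ∎
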